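# Sharp Robustness Limits of Gyroscopic Bias Correction for Triaxial Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately any observer can estimate a constant gyroscopic bias. The inertia is known, the applied torque is known and bounded by $T$, the attitude rate is bounded by $\Omega\le\infty$, and the attitude is measured to within an angle $\varepsilon<\pi/4$. Suppose that the principal moments are distinct, with smallest gap $\Delta$, and that there are no other errors. Then the optimal worst-case asymptotic error is exactly
$$\sin\varepsilon\cdot\min\Big\{\Omega,\sqrt{2T/(\Delta\cos2\varepsilon)}\Big\}.$$
This stays bounded as $\Omega\to\infty$, whereas the error of the observer of Lefeber, Greiff and Robertsson grows at least linearly for every fixed tuning. If two moments coincide, linear growth is unavoidable. For distinct moments and small $\varepsilon$, we also find the optimal error under gyroscopic noise and disturbance torques, up to factors depending only on the inertia. Given a bound on the bias, a 12-dimensional observer attains this order for $\Omega=\infty$.

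## 1 Introduction

Gyroscopes are commonly calibrated during operation by comparing their output with measurements of known directions. The comparison becomes delicate when the body spins quickly. A small error in the measured attitude tilts the apparent spin axis, and the resulting rate error resembles a bias proportional to the spin. The interplay of misalignments and biases is familiar from spacecraft calibration, see, e.g., Pittelkau (2001).

In the stochastic setting, Farrenkopf (1978) computed the stationary accuracy of a single-axis attitude and bias filter, and Bonnabel and Barrau (2015) derived Cramér–Rao bounds on SO(3). In the deterministic setting, the complementary filter of Mahony et al. (2008) was followed by globally convergent designs (Martin and Sarras, 2017; Chang and Lee, 2018) and by extensions to scalar measurements (Melis et al., 2026). Berkane and Tayebi (2017) analyze the effect of measurement errors on filters without bias estimation. All of these works use the *attitude kinematics*.

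Observers for the *attitude dynamics* also use the inertia and the torque. Ferrante and Besançon (2021) estimate the rate without gyroscopes, and prove robustness to small noise when the momentum is bounded. Closest to our work, Lefeber et al. (2023) fuse a momentum observer with a complementary filter to estimate attitude, rate and bias. For bounded rates, they deduce robustness from uniform stability. This leaves open how small the errors can be made, and whether they must grow with the rate.

We answer these questions for a known inertia. To our knowledge, no minimax bound was available in this setting. We make three contributions.

- We compute the optimal error exactly for bodies with distinct principal moments, when only the attitude measurement is perturbed, by less than $\pi/4$. Above a critical rate, it no longer depends on the rate.
- We show that the observer of Lefeber et al., and every globally convergent kinematic observer, misses this limit by an unbounded amount.
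- For the same bodies and small attitude errors, we construct an observer whose error bound and convergence rate are uniform over all attitude rates. It tolerates gyroscopic noise and disturbance torques with errors of optimal order.

The new observer is semi-global, as it needs a bound on the initial bias error. Its constants depend only on the inertia, but we do not compute them.

### 1.1 Outline

Sec. 2 collects the preliminaries and Sec. 3 defines the optimal error. Sec. 4 proceeds in four steps: (i) lower bounds; (ii) the exact limit; (iii) the observer; and (iv) the optimal order with all error sources present. Sec. 5 evaluates an example and Sec. 6 concludes. Two compactness arguments are given in Appendices A and B.

## 2 Preliminaries

Let $S(x)y=x\times y$, and let $\|\cdot\|$ denote the Euclidean and induced norms. The rotation angle $\theta(R,R')\in[0,\pi]$ of $R^\top R'$ is a metric on SO(3). We write $Z_\psi$ for the rotation by $\psi$ about $e_3$.

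For $B\subset\mathbb R^3$, let $\operatorname{rad}B$ be the radius of the smallest closed ball containing $B$, or $\infty$ if there is none. Jung's theorem states that $\operatorname{rad}B\le\sqrt{3/8}\,\operatorname{diam}B$. By Helly's theorem, $\operatorname{rad}B$ is the supremum of the radii of subsets with at most four points.

We use principal axes, so that $J=\operatorname{diag}(J_1,J_2,J_3)>0$, and relabel them cyclically when convenient. Put
$$\underline J=\min_iJ_i,\qquad \Delta=\min_{i\ne j}|J_i-J_j|.$$
The body is *triaxial* if $\Delta>0$. Under a total torque $u$, the dynamics are
$$\dot R=RS(\omega),\qquad \dot\omega=f(\omega)+J^{-1}u,\qquad f(\omega)=J^{-1}S(J\omega)\omega. \tag{1}$$
Let $A(p)$ be the Jacobian of $f$ at $p$. For cyclic $(i,j,k)$ and $a_i=(J_j-J_k)/J_i$,
$$f_i(p)=a_ip_jp_k,\qquad (A(p)c)_i=a_i(p_jc_k+p_kc_j).$$
Thus $A$ is linear in $p$, and $f(p+c)=f(p)+A(p)c+f(c)$. Moreover, $\|A(p)\|\le a\|p\|$ with $a=\sqrt2\max_i|a_i|$.

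Along (1) we have $\big|\frac d{dt}\|J\omega\|\big|\le\|u\|$. Hence, by the Arzelà–Ascoli theorem, any sequence of solutions with uniformly bounded torques and initial rates has a subsequence converging locally uniformly to a solution. The torques converge weak-\*, which preserves their bounds. We call this *compactness of solutions*.

Finally, let $\dot R=RS(\omega)$ and $\dot R'=R'S(\omega')$, and let $(q_0,q)$ be a continuous unit quaternion of $R^\top R'$. The quaternion product rule gives
$$\dot q=q_0\xi+q\times p,\qquad \xi=\tfrac12(\omega'-\omega),\quad p=\tfrac12(\omega'+\omega). \tag{2}$$

**Lemma 1.** *Let $\Delta>0$ and $c\neq0$. If $c_1c_2c_3\ne0$, then $A(p)c=0$ only for $p=0$. If $c_3=0$, then $A(p)c=0$ exactly for the multiples $p$ of $c^*=(c_1,-c_2,0)^\top$.*

*Proof.* As all $a_i\neq0$, the condition reads $p_jc_k+p_kc_j=0$ for $j\ne k$. This linear system has determinant $2c_1c_2c_3$. If $c_3=0$, two of the equations amount to $p_3=0$, and the third is $p_1c_2+p_2c_1=0$. ∎

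**Lemma 2.** *Let $\Delta>0$. Let $\omega_k$ solve the rate equation in (1) with uniformly bounded torques and $M_k=\|J\omega_k(0)\|\to\infty$, and let $t_k\ge0$ be bounded. Then a subsequence of*
$$P_k(s)=M_k^{-1}\omega_k(t_k+s/M_k),\qquad s\in[0,1],$$
*converges uniformly to a solution of $P'=f(P)$ with $\|JP\|=1$. If a constant vector $c$ satisfies $A(P)c\equiv0$, then $|c^\top JP(0)|=\|c\|$.*

*Proof.* We have $\|JP_k\|\to1$ and $P_k'=f(P_k)+O(M_k^{-2})$ uniformly, which gives the first claim. For the second, let $c\ne0$. By Lemma 1 we may assume that $c_3=0$ and that $P(s)$ is a nonzero multiple of $c^*$. Then $0=P_3'=a_3P_1P_2$, so $c_1c_2=0$. Therefore $c$, $P$ and $JP$ lie on one principal axis. ∎

## 3 Problem formulation

Consider (1) with $u=\tau+d$, where $\tau$ is known and $d$ is a disturbance. The outputs are
$$y_0=\omega+b+n,\qquad y_i=\bar R^\top v_i.$$
Here $b$ is an unknown constant, the known directions $v_i$ span $\mathbb R^3$, and $\bar R(t)\in\mathrm{SO}(3)$ is a perturbed attitude, which the $y_i$ determine. This is the measurement model of Lefeber et al. (2023), with the attitude error model of Berkane and Tayebi (2017).

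**Assumption 1.** All signals are measurable, and for all $t\ge0$,
$$\theta(\bar R,R)\le\varepsilon,\quad\|n\|\le\varepsilon_0,\quad\|d\|\le\varepsilon_\tau,\quad\|\tau\|\le T,\quad\|\omega\|\le\Omega.$$
Here $0<\varepsilon<\pi/4$, $0<\Omega\le\infty$, and $\varepsilon_0,\varepsilon_\tau,T\in[0,\infty)$.

We call $Y=(y_0,\bar R,\tau)$ a *record*. A *motion* $(R,\omega,b)$ is *compatible* with $Y$ if the equations and bounds above hold for some $n$ and $d$. An *observer* is any rule that computes $\hat b(t)$ from the record on $[0,t]$. It may use $J$ and the five bounds. We write $\tilde b=\hat b-b$ and $\tilde\omega=\hat\omega-\omega$.

**Problem 1.** Determine
$$E=\inf_{\text{observers}}\ \sup\ \limsup_{t\to\infty}\|\tilde b(t)\|,$$
where the supremum is over all records and compatible motions.

We first prove an asymptotic version of the Chebyshev center principle from set-membership estimation (Milanese and Vicino, 1991).

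**Lemma 3.** *Let $B_\infty(Y)$ be the set of biases of the motions compatible with $Y$. Then $E=\sup_Y\operatorname{rad}B_\infty(Y)$, over the records for which this set is nonempty.*

*Proof.* Denote the supremum by $\varrho$. On a fixed record, either $\hat b(t)$ is unbounded as $t\to\infty$, or it has a limit point. The distances from that point to the points of $B_\infty$ have supremum at least $\operatorname{rad}B_\infty$. Hence $E\ge\varrho$.

Conversely, let $\varrho<\infty$, and define $B_t$ by compatibility on $[0,t]$. These sets decrease with $t$. Since $\|\omega(0)\|\le\|y_0(0)\|+\|b\|+\varepsilon_0$, compactness of solutions shows that they are closed and have intersection $B_\infty$. In particular, $\operatorname{dist}(0,B_t)\uparrow\operatorname{dist}(0,B_\infty)$. The sets
$$K_t=\{b\in B_t:\|b\|\le\operatorname{dist}(0,B_t)+2\varrho+1\}$$
are therefore uniformly bounded, eventually contain $B_\infty$, and converge to it in the Hausdorff distance. Taking $\hat b(t)$ as the center of the smallest ball containing $K_t$ gives $E\le\varrho$. ∎

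## 4 Main results

By Lemma 3, we must understand pairs of motions that share a torque, have nearby attitudes, and have rates differing by a nearly constant vector. The kinematics admit such pairs at any speed, but Euler's equations restrict them severely. Define
$$\Omega_*=\sqrt{\frac{2T}{\Delta\cos2\varepsilon}},\qquad \Omega_d=\sqrt{\frac{2\varepsilon_\tau}{\Delta\sin2\varepsilon}},$$
with $\Omega_*=\Omega_d=\infty$ if $\Delta=0$.

### 4.1 Step 1: Lower bounds

**Proposition 1.** *For every inertia,*
$$E\ge\varepsilon_0+\min\{\Omega,\max\{\Omega_*,\Omega_d\}\}\sin\varepsilon.$$

*Proof.* Label the axes so that $|J_2-J_1|=\Delta$. For a finite $W\in[0,\Omega]$ and an angle $\psi$, put
$$\bar R(t)=\exp\big(tWS(Z_\psi e_1)\big),\qquad R^\pm=\bar RZ_{\mp\varepsilon}.$$
Both attitudes are at angle $\varepsilon$ from $\bar R$, and their rates are the constants $\omega^\pm=WZ_{\psi\pm\varepsilon}e_1$. Note that $\omega^+-\omega^-=2W\sin\varepsilon\,Z_\psi e_2$. The choices
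$$n^\pm=\pm\varepsilon_0Z_\psi e_2,\qquad b^\pm=\mp(\varepsilon_0+W\sin\varepsilon)Z_\psi e_2$$
therefore give the same output $y_0$. The total torques sustaining the two rotations are
$$u^\pm=\tfrac12(J_2-J_1)W^2\sin(2\psi\pm2\varepsilon)\,e_3 .$$

For $\psi=\pi/4$ they coincide and have norm $\frac12\Delta W^2\cos2\varepsilon$. If $W\le\Omega_*$, we can take $\tau=u^\pm$ and $d=0$.

For $\psi=0$ they have norm $\frac12\Delta W^2\sin2\varepsilon$. If $W\le\Omega_d$, we can take $\tau=0$ and $d^\pm=u^\pm$.

In both cases the two motions share a record, so $E\ge\varepsilon_0+W\sin\varepsilon$. ∎

We next turn to existing observers. Let $J_1$ be the largest moment, and consider a torque-free spin with a constant sensor misalignment:
$$R(t)=\exp(tWS(e_1)),\qquad\bar R=RZ_\varepsilon,\qquad\tau=d=n=0. \tag{3}$$
The body-fixed rate of $\bar R$ is $\bar\omega=WZ_\varepsilon^\top e_1$. The bias and momentum estimates of Lefeber et al. (2023, Proposition 4) obey
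$$\begin{aligned}
\dot{\hat b}&=k_b\tilde r_k-\alpha k_bk_\alpha J\tilde\delta_L,\qquad \tilde\delta_L=\bar R^\top\hat\ell-J(y_0-\hat b),\\
\dot{\hat\ell}&=\bar R\big[\tau-k_\ell J^{-1}\tilde r_k-(1-\alpha)k_\ell k_\alpha\tilde\delta_L\big].
\end{aligned}\tag{4}$$
The gains are positive, $0<\alpha<1$, and the attitude innovation satisfies $\|\tilde r_k\|\le\sum_ik_i\|v_i\|^2$.

**Proposition 2.** *For every inertia and tuning there is a constant $C$ such that, along (3), for every $W>0$ and every initial estimate, the observer (4) satisfies*
$$\limsup_{t\to\infty}\|\tilde b(t)\|\ge W\sin\varepsilon-C(1+1/W).$$

*Proof.* We may assume that $\hat b$ is bounded. With $k=(1-\alpha)k_\ell k_\alpha>0$, the signal $\dot{\hat\ell}+k\hat\ell$ is then bounded. Hence $m=\bar R^\top\hat\ell$ is bounded, and it satisfies
$$\dot m=m\times\bar\omega-k_\ell J^{-1}\tilde r_k-k\tilde\delta_L.$$
Let $\langle\cdot\rangle$ denote limits of time averages over $[0,t_j]$, along a sequence $t_j\to\infty$ for which they exist. Averaging $\dot{\hat b}$ and $\dot m$ gives
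$$\alpha k_\alpha J\langle\tilde\delta_L\rangle=\langle\tilde r_k\rangle,\qquad\langle m\rangle\times\bar\omega=k_\ell J^{-1}\langle\tilde r_k\rangle+k\langle\tilde\delta_L\rangle.$$
Thus $\langle\tilde\delta_L\rangle$ and $\langle m\rangle\times\bar\omega$ are bounded independently of $W$ and the initial estimate. The definition of $\tilde\delta_L$ gives
$$J\langle\tilde b\rangle=J_1We_1-\langle m\rangle+\langle\tilde\delta_L\rangle.$$
Take the cross product with the unit vector $\bar\omega/W$, which makes the angle $\varepsilon$ with $e_1$, and use $\|J\|=J_1$. ∎

**Remark 1.** The outputs of (3) are also the exact outputs of the steady rotation $\bar R$ with bias $b+We_1-\bar\omega$. A kinematic observer that converges globally on exact data, such as that of Chang and Lee (2018), therefore has $\|\tilde b\|\to2W\sin(\varepsilon/2)$ along (3).

### 4.2 Step 2: The exact limit

Consider two motions compatible with one record. Use the notation of (2), and put $c=(b-b')/2$. Since $\theta(R,R')\le2\varepsilon$, we can choose the sign of the quaternion so that
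$$q_0\ge\cos\varepsilon,\qquad\|q\|\le\sin\varepsilon.$$
We also have $\|\xi-c\|\le\varepsilon_0$. Subtracting and adding the two rate equations gives
$$\begin{aligned}
\dot\xi&=A(p)\xi+\tfrac12J^{-1}(d'-d),\\
\dot p&=f(p)+f(\xi)+J^{-1}\big(\tau+\tfrac12(d'+d)\big).
\end{aligned}\tag{5}$$
If $\|c\|>\varepsilon_0$, then (2) implies
$$\tfrac d{dt}c^\top q\ge\|c\|\big((\|c\|-\varepsilon_0)\cos\varepsilon-\|p\|\sin\varepsilon\big).$$
As $q$ is bounded, we obtain in all cases
$$\|c\|\le\varepsilon_0+\tan\varepsilon\,\sup_t\|p(t)\|. \tag{6}$$
Lemma 3 and Jung's theorem now give, for every inertia,
$$E\le\sqrt{3/2}\,(\varepsilon_0+\Omega\tan\varepsilon). \tag{7}$$
For $\Delta=0$, this and Proposition 1 determine $E$ within a factor $\sqrt3$, and $E$ grows linearly in $\Omega$ even when $T=0$. Triaxial bodies behave differently.

**Lemma 4.** *Let $\Delta>0$. Consider a family of motions with $d=0$, a common torque bounded by $T$, a common signal $\omega+b$, and rates bounded by $\Omega$. If their attitudes stay pairwise within the angle $2\varepsilon$, then their biases lie on a line segment of length at most $2\min\{\Omega,\Omega_*\}\sin\varepsilon$.*

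*Proof.* Take two motions with $c\ne0$. Then $\xi\equiv c$, and the derivation of (5) and (6) applies with $\varepsilon_0=0$. Hence
$$A(p)c\equiv0,\qquad\sup_t\|p\|\ge\|c\|\cot\varepsilon>\|c\|. \tag{8}$$

*Direction.* By Lemma 1 we may assume that $c_3=0$ and $p(t)=s(t)c^*$. Then (2) gives $\frac d{dt}q^\top c^*=q_0\,c^\top c^*$. Since $q$ is bounded and $q_0\ge\cos\varepsilon$, we must have $c^\top c^*=0$, that is, $c_1^2=c_2^2$. So $c$ lies on a diagonal of a coordinate plane, and $p(t)$ lies on the other diagonal of that plane.

*Length.* The third component of the second equation in (5) reads $0=(J_1-J_2)(1-s^2)c_1c_2+\tau_3$. Since $|c_1c_2|=\|c\|^2/2$ and $\|p\|=|s|\|c\|$, it follows that
$$\|p\|^2-\|c\|^2\le2T/\Delta.$$
This holds almost everywhere, and hence everywhere by continuity. The parallelogram law gives $\|p\|^2+\|c\|^2\le\Omega^2$. Inserting (8) into both inequalities yields
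$$\|c\|^2\frac{\cos2\varepsilon}{\sin^2\varepsilon}\le\frac{2T}\Delta,\qquad\frac{\|c\|^2}{\sin^2\varepsilon}\le\Omega^2.$$
Thus $\|c\|\le\min\{\Omega,\Omega_*\}\sin\varepsilon$.

*Collinearity.* Suppose that three motions have rates $\omega$, $\omega+2c$ and $\omega+2c'$, with $c$ and $c'$ linearly independent. The means $p=\omega+c$ and $p'=\omega+c'$ satisfy $p-p'=c-c'$.

If $c$ and $c'$ lie in the same coordinate plane, they span its two diagonals. Then $p\in\mathbb Rc'$ and $p'\in\mathbb Rc$, which forces $p=-c'$ and $p'=-c$. Now (8) gives both $\|c'\|>\|c\|$ and $\|c\|>\|c'\|$, a contradiction.

If they lie in different coordinate planes, there is an index $j$ with $c_j\neq0$ and $c'_j=p'_j=0$. Then $p_j\equiv c_j$, so $\|p\|\equiv\|c\|$, which again contradicts (8). ∎

**Proposition 3.** *If $\Delta>0$ and $\varepsilon_0=\varepsilon_\tau=0$, then*
$$E=\sin\varepsilon\cdot\min\Big\{\Omega,\sqrt{\frac{2T}{\Delta\cos2\varepsilon}}\Big\}.$$

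*Proof.* Lemmas 3 and 4 give the upper bound, and Proposition 1 gives the lower bound. ∎

**Remark 2.** Since $\omega=y_0-b$ here, the same value is optimal for the rate error. For $T=0$ it vanishes, so along (3) an optimal observer converges to the true bias at every speed. The range of $\varepsilon$ cannot be enlarged. At $\varepsilon=\psi=\pi/4$, the motions in Proposition 1 are torque-free spins about $e_1$ and $e_2$, and they give $E\ge\Omega/\sqrt2$ even for $T=0$.

The constant in Proposition 3 persists under small gyroscopic noise and disturbances, uniformly in the rate.

**Proposition 4.** *Let $\Delta>0$ and $\beta>0$. There is a constant $C=C(J,\varepsilon,\beta)$ such that, for all $T,\Omega,\varepsilon_0,\varepsilon_\tau$,*
$$E\le(1+\beta)\Omega_*\sin\varepsilon+C(\varepsilon_0+\sqrt{\varepsilon_\tau}).$$

The proof is in Appendix A.

### 4.3 Step 3: An observer with rate-independent errors

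The observer of Lemma 3 stores the entire record. To obtain a finite-dimensional one, we combine the filter of Mahony et al. (2008) with a predictor $\hat z$ of $\omega+b$ built from Euler's equations. The predictor uses the filtered regressor of Zhang (2002), and its innovation passes through a dead zone as in Peterson and Narendra (1982). Define
$$\begin{aligned}
\dot{\hat R}&=\hat RS(w-\lambda r),\\
\dot{\hat b}&=\lambda^2r+\rho A(\phi)^\top\sigma,\\
\dot{\hat z}&=f(w)+J^{-1}\tau-\rho(\hat z-y_0)-A(\phi)\dot{\hat b},\\
\dot\phi&=w-\rho\phi,\qquad\hat\omega=\hat z-\hat b,
\end{aligned}\tag{9}$$
where
$$w=y_0-\hat b,\qquad\rho=\lambda+\|w\|,\qquad S(r)=\tfrac12(\bar R^\top\hat R-\hat R^\top\bar R),$$
$$\sigma=\max\Big\{0,\,1-\frac h{\|\hat z-y_0\|}\Big\}(\hat z-y_0),\qquad h=(2+a)\varepsilon_0,$$
and $\sigma=0$ when $\hat z=y_0$. We initialize with $\hat R(0)=\bar R(0)$, $\hat z(0)=y_0(0)$ and $\phi(0)=0$.

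The predictor bandwidth $\rho$ follows the spin, while the bandwidth $\lambda$ of the attitude correction does not. To handle large initial errors, we set $\lambda=2^j\lambda_*$ for a time $N/(2^j\lambda_*)$, successively for $j=K,\dots,1$, and $\lambda=\lambda_*$ afterwards. This start-up lasts less than $N/\lambda_*$ for every integer $K\ge0$.

**Proposition 5.** *Let $\Delta>0$. There are constants $\gamma,C>0$ and an integer $N$, depending only on $J$, with the following property. Suppose that $\lambda_*>0$ and*
$$T\le\underline J\lambda_*^2,\qquad\mu:=\varepsilon_0+\lambda_*\varepsilon+\frac{\varepsilon_\tau}{\underline J\lambda_*}\le\gamma\lambda_*,\qquad\|\tilde b(0)\|\le\gamma2^K\lambda_*.$$
*Then, under Assumption 1 with $\Omega=\infty$, the solution of (9) exists for all $t\geq0$, and for $t\ge N/\lambda_*$,*
$$\lambda_*\theta(\hat R,R)+\|\tilde b\|+\|\tilde\omega\|\le C\big(\lambda_*e^{-\gamma\lambda_*t}+\mu\big).$$

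*Proof.* *The predictor.* As $\rho\ge\|w\|$, we have $\|\phi\|\le1$ at all times. Let $\eta=\hat z-\omega-b+A(\phi)\tilde b$. Expanding $f$ at $w$, with $\omega=w+\tilde b-n$, gives
$$\dot\eta=-\rho\eta+(\rho I+A(w))n+g_3,\qquad g_3=-f(\tilde b-n)-J^{-1}d.$$
Split $\eta=\eta_1+\zeta$, where $\dot\zeta=-\rho\zeta+g_3$ and $\zeta(0)=0$. Since $\eta_1(0)=n(0)$ and $\|\rho I+A(w)\|\le(1+a)\rho$, we have $\|\eta_1\|\le(1+a)\varepsilon_0$ at all times. Thus
$$\hat z-y_0=-A(\phi)\tilde b+\zeta+(\eta_1-n),\qquad\|\eta_1-n\|\le h.$$
The dead zone satisfies $\sigma^\top(\hat z-y_0)=\|\sigma\|^2+h\|\sigma\|$ and $\|\hat z-y_0\|\le\|\sigma\|+h$. Therefore
$$\sigma^\top A(\phi)\tilde b\le-\|\sigma\|^2+\sigma^\top\zeta,\qquad\|A(\phi)\tilde b\|\le\|\sigma\|+\|\zeta\|+2h. \tag{10}$$

*The error dynamics.* Let $(q_0,q)$ be the quaternion of $R^\top\hat R$ with $q_0(0)>0$, and put $x=2\lambda q$ and $X=(x,\tilde b,\zeta)$. We will keep $\|X\|\le\lambda$, so $q_0$ stays positive. Let $\mu_\lambda$ be $\mu$ with $\lambda_*$ replaced by $\lambda$. Then $\mu_\lambda/\lambda\le\gamma$ for all $\lambda\ge\lambda_*$.

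Consider a *window* of length $1/\lambda$ on which $\lambda$ is constant. Measuring time in units of $1/\lambda$ divides rates by $\lambda$ and torques by $\lambda^2$, and preserves the form of (1) and (9). We may therefore take $\lambda=1$ and the window $[0,1]$. Choosing $\gamma\le1$, we then have $\mu_\lambda\le1$ and $\|\tau+d\|\le2\underline J$.

The skew-symmetric part of $R^\top\hat R$ is $q_0S(x)$, and $\|\bar R-R\|\le\varepsilon$. Hence $\|r-q_0x\|\le\varepsilon$. Applying (2) with $2\xi=n-\tilde b-r$ and $p=\omega+\xi$ gives
$$\begin{aligned}
\dot x&=x\times\omega-\tilde b-x+g_1,\\
\dot{\tilde b}&=x+\rho A(\phi)^\top\sigma+g_2,\\
\dot\zeta&=-\rho\zeta+g_3,
\end{aligned}\tag{11}$$
where $g_2=r-x$ and $g_1=2(q_0-1)\xi+x\times\xi+n-g_2$. Since $0\le1-q_0\le\|x\|^2/4$, the vector $g=(g_1,g_2,g_3)$ satisfies
$$\|g\|\le C_0(\|X\|^2+\mu_\lambda)\qquad\text{for }\|X\|\le1, \tag{12}$$
where $C_0$ depends only on $J$. Differentiating $V=\frac12\|X\|^2$ along (11) and using (10) gives
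$$\dot V\le-\|x\|^2-\tfrac\rho2\big(\|\sigma\|^2+\|\zeta\|^2\big)+\|X\|\|g\|. \tag{13}$$
In particular, $\frac d{dt}\|X\|\le\|g\|$. By (12), there is a $\kappa_0\in(0,1)$, depending only on $J$, such that $\|X(0)\|,\mu_\lambda\le\kappa_0$ implies
$$\|X(t)\|\le2(\|X(0)\|+C_0\mu_\lambda)\le1\qquad\text{on }[0,1]. \tag{14}$$
All states of (9) are then bounded on the window, so the solution exists there.

Lemma 5 in Appendix B provides a $\kappa\in(0,\kappa_0]$, depending only on $J$, such that
$$\mu_\lambda/\kappa\le\|X(0)\|\le\kappa\quad\Longrightarrow\quad\|X(1)\|\le(1-\kappa)\|X(0)\|. \tag{15}$$

*Iteration.* Put $C_1=2(1/\kappa+C_0)$ and $\gamma=\kappa/(2C_1)$, and choose $N$ with $(1-\kappa)^N\le\frac12$. Return to the original units. For a window starting at $t$ with $\|X(t)\|\le\kappa\lambda$, (14) and (15) give
$$\|X(t+1/\lambda)\|\le\max\{(1-\kappa)\|X(t)\|,\ C_1\mu_\lambda\},\qquad C_1\mu_\lambda\le\kappa\lambda/2.$$
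Initially, $\|X(0)\|\le\lambda\varepsilon+\|\tilde b(0)\|\le2\gamma\lambda\le\kappa\lambda$. After $N$ windows, $\|X\|\le\kappa\lambda/2$. Halving $\lambda$ does not increase $\|X\|$, so the argument repeats until $\lambda=\lambda_*$.

After $j$ further windows, $\|X\|\le\max\{(1-\kappa)^j\kappa\lambda_*,\,C_1\mu\}$, and (14) covers the intermediate times. The claim now follows from $\theta(\hat R,R)\le\pi\|q\|$ and $\tilde\omega=\eta_1+\zeta-(I+A(\phi))\tilde b$. ∎

**Remark 3.** The equations (9) do not involve $\varepsilon$. On exact data with $h=0$, we may let $\varepsilon\to0$ in Proposition 5. All three errors then converge exponentially, even if $\omega$ is unbounded.

### 4.4 Step 4: Final result

Combining the previous steps gives the optimal order with all error sources present.

**Proposition 6.** *Let $\Delta>0$. There are constants $\varepsilon_*,C>0$, depending only on $J$, such that for $\varepsilon\le\varepsilon_*$ and all $T,\Omega,\varepsilon_0,\varepsilon_\tau$,*
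$$C^{-1}F\le E\le CF,\qquad F=\varepsilon_0+\min\big\{\varepsilon\Omega,\ \varepsilon\sqrt T+\sqrt{\varepsilon\varepsilon_\tau}\big\}.$$
*If $\Omega=\infty$, $F>0$ and a bound on $\|b\|$ is known, then (9) can be tuned so that $\limsup_{t\to\infty}(\|\tilde b\|+\|\tilde\omega\|)\le CF$.*

*Proof.* The lower bound follows from Proposition 1. For the upper bound, take $\varepsilon_*=\gamma/3$ and any positive
$$\lambda_*\ge\sqrt{T/\underline J}+\sqrt{\varepsilon_\tau/(\underline J\varepsilon)}+\varepsilon_0/\varepsilon. \tag{16}$$
Then $\mu\le3\varepsilon\lambda_*\le\gamma\lambda_*$.

Given two motions compatible with one record, choose $K$ so large that Proposition 5 applies to both with $\hat b(0)=0$. They produce the same estimate, so $\|b-b'\|\le2C\mu$ with the constant of Proposition 5, which does not depend on $K$. Let $\lambda_*$ decrease to the right-hand side of (16). Lemma 3 then bounds $E$ by a multiple of $\varepsilon_0+\varepsilon\sqrt T+\sqrt{\varepsilon\varepsilon_\tau}$. Together with (7), this proves the upper bound.

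For the last claim, take equality in (16) and choose $K$ from the bound on $\|b\|$. ∎

**Remark 4.** Knowledge of the principal axes is essential for these results. The record of (3) is also an exact torque-free record for the inertia $Z_\varepsilon^\top JZ_\varepsilon$, with the bias of Remark 1. An observer that must allow for both inertias has asymptotic error at least $W\sin(\varepsilon/2)$ for one of them.

## 5 Numerical example

Take $J=\operatorname{diag}(2,3,4)$ kg m², $T=0.02$ N m, $\varepsilon=1^\circ$ and $\varepsilon_0=\varepsilon_\tau=0$. The critical rate is $\Omega_*\approx0.2$ rad/s. The table evaluates Proposition 3, and Remark 1 with $W=\Omega$. All entries are in rad/s and come from the formulas, without simulation.

| $\Omega$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Optimal worst-case error $E$ | 0.00175 | 0.00349 | 0.00349 | 0.00349 |
| Kinematic observer along (3) | 0.00175 | 0.0175 | 0.175 | 1.75 |

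By Proposition 2, for any fixed tuning, the ratio of the error of (4) to the last row has lower limit at least $\cos(\varepsilon/2)$ as $\Omega\to\infty$.

## 6 Conclusions

For a triaxial body with known inertia and bounded torque, the attainable accuracy of bias estimation is bounded independently of the spin. We computed it exactly when the only error is an attitude error below $\pi/4$. For small attitude errors, we determined it up to constants in the presence of gyroscopic noise and disturbances. The momentum-based observer (4) lacks this independence, and no observer has it when two principal moments coincide.

The observer (9) attains the optimal order semi-globally. Explicit values of its constants, and a finite-dimensional observer attaining the exact value of Proposition 3, remain open.

## References

- Z. Artstein (1978). Uniform asymptotic stability via the limiting equations. *J. Differential Equations* 27.
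- S. Berkane and A. Tayebi (2017). On the design of attitude observers on the special orthogonal group SO(3). arXiv:1606.06208.
- S. Bonnabel and A. Barrau (2015). An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering. arXiv:1503.04701.
- D. E. Chang and T. Lee (2018). A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body. arXiv:1805.04863.
- R. L. Farrenkopf (1978). Analytic steady-state accuracy solutions for two common spacecraft attitude estimators. *J. Guidance and Control* 1.
- F. Ferrante and G. Besançon (2021). On angular speed estimation of rigid bodies. arXiv:2103.03310.
- E. Lefeber, M. Greiff and A. Robertsson (2023). A robust observer with gyroscopic bias correction for rotational dynamics. arXiv:2304.02763.
- R. Mahony, T. Hamel and J.-M. Pflimlin (2008). Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Automatic Control* 53.
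- P. Martin and I. Sarras (2017). A global observer for attitude and gyro biases from vector measurements. *IFAC-PapersOnLine* 50.
- A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane and T. Hamel (2026). Scalar-measurement attitude estimation on SO(3) with bias compensation. arXiv:2603.02478.
- M. Milanese and A. Vicino (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica* 27.
- B. B. Peterson and K. S. Narendra (1982). Bounded error adaptive control. *IEEE Trans. Automatic Control* 27.
- M. E. Pittelkau (2001). Kalman filtering for spacecraft system alignment calibration. *J. Guidance, Control, and Dynamics* 24.
- Q. Zhang (2002). Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. *IEEE Trans. Automatic Control* 47.

## Appendix A: Proof of Proposition 4

In both appendices we pass to subsequences freely and usually suppress the sequence index.

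Suppose that no such $C$ exists. By Lemma 3 and Helly's theorem, for each $k$ there are bounds, a record, and four compatible motions, not necessarily distinct, whose biases have radius greater than
$$(1+\beta)\Omega_*\sin\varepsilon+k(\varepsilon_0+\sqrt{\varepsilon_\tau}).$$
Every term here scales as a rate, so we may rescale time to make the radius one. Then $\varepsilon_0,\varepsilon_\tau\to0$, and $T$ converges to a value for which $\Omega_*\sin\varepsilon\le1/(1+\beta)$. After subtracting a common constant from $y_0$ and the biases, the biases converge to a set of radius one.

*Bounded initial rates.* Compactness of solutions gives four limit motions that satisfy the hypotheses of Lemma 4 with $\Omega=\infty$. Their biases therefore have radius at most $1/(1+\beta)$, a contradiction.

*Unbounded initial rates.* The differences of the four rates are bounded, so all four initial rates diverge. Choose two motions whose half bias difference tends to some $c\ne0$. Then $\xi\to c$ uniformly and $M=\|Jp(0)\|\to\infty$. By (5), $p$ solves the rate equation in (1) with the uniformly bounded torque
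$$u=Jf(\xi)+\tau+\tfrac12(d+d').$$

Fix $L>0$ and any sequence $t_k\in[0,L]$, and apply Lemma 2 to $p$. The first equation in (5) gives
$$\xi(t_k+s/M)-\xi(t_k)=\int_0^sA(P_k(s'))\,\xi(t_k+s'/M)\,ds'+o(1).$$
In the limit, $A(P)c\equiv0$. As the $t_k$ were arbitrary, Lemma 2 shows that $|c^\top Jp|/M\to\|c\|$ uniformly on $[0,L]$. By continuity, $c^\top Jp$ has constant sign on $[0,L]$ for large $k$.

Equations (2) and (5) give
$$\tfrac d{dt}\,q^\top Jp=q_0\,\xi^\top Jp+q^\top u.$$
Integrate over $[0,L]$, divide by $M$, and use $\|Jp\|/M\to1$. This yields $L\|c\|\cos\varepsilon\le2\sin\varepsilon$, which is false for large $L$. ∎

## Appendix B: Supplementary details for Proposition 5

The following argument is in the spirit of the limiting equations of Artstein (1978). Since the rates are unbounded, it needs a second, fast time scale.

**Lemma 5.** *Let $\Delta>0$. There is a $\kappa\in(0,\kappa_0]$, depending only on $J$, such that (15) holds on every normalized window.*

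*Proof.* Otherwise there are windows violating (15) for a sequence $\kappa\to0$. By (12) and (14), $\|g\|=O(\kappa)\|X(0)\|$ and $w-\omega\to0$, both uniformly. Also $h=O(\kappa)\|X(0)\|$.

Divide $x,\tilde b,\zeta,\sigma,g,h$ by $\|X(0)\|$, keeping their names. Then (10), (11) and (13) still hold, $g$ and $h$ tend to zero uniformly, $\|X(0)\|=1$, and $\|X(1)\|>1-\kappa$. From (13) we obtain $\|X\|\to1$ uniformly on $[0,1]$, and
$$\int_0^1\big(\|x\|^2+\rho\|\sigma\|^2+\rho\|\zeta\|^2\big)\,dt\to0. \tag{17}$$

Since $x^\top(x\times\omega)=0$, the functions $\|x\|$ are uniformly Lipschitz, so $x\to0$ uniformly. Since $\frac d{dt}\|\zeta\|\le\|g\|$ and $\rho\ge1$, we also have $\zeta\to0$ uniformly on $[\frac13,1]$. Hence
$$\|\tilde b\|\to1\quad\text{uniformly on }\mathcal I=[\tfrac13,\tfrac23]. \tag{18}$$
Let $M=\|J\omega(0)\|$.

*Case 1: $M$ is bounded.* Then $\omega$ and $\rho$ are uniformly bounded. By (17) and the second equation in (11), the total variation of $\tilde b$ tends to zero. Integrating the first equation in (11) gives $\int_{\mathcal I}\tilde b\,dt\to0$. This contradicts (18).

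*Case 2: $M\to\infty$.* Take any $t_k\in\mathcal I$, and use the time $s=M(t-t_k)$ on $\mathcal I_k=[t_k,t_k+1/M]$. By Lemma 2, $\omega/M\to P$. Hence $w/M\to P$ and $\rho/M\to\|P\|$ uniformly, and $\|P\|$ is bounded above and away from zero.

By the Cauchy–Schwarz inequality and (17), the variation of $\tilde b$ on $\mathcal I_k$ is at most
$$o(1)+a\Big(\int_{\mathcal I_k}\rho\,dt\Big)^{1/2}\Big(\int_0^1\rho\|\sigma\|^2dt\Big)^{1/2}\to0.$$
So $\tilde b$ converges there to a constant unit vector $c$.

The functions $\phi$ are bounded and satisfy $d\phi/ds=(w-\rho\phi)/M$. They therefore converge uniformly to a solution of $\Phi'=P-\|P\|\Phi$. By (17), $\sigma$ and $\zeta$ tend to zero in $L^2(ds)$. The second inequality in (10) then gives $A(\Phi)c\equiv0$. Since $A$ is linear,
$$A(P)c=\tfrac d{ds}\big(A(\Phi)c\big)+\|P\|A(\Phi)c=0.$$
By Lemma 2, $|c^\top JP(0)|=1$.

As the $t_k$ were arbitrary, $|\tilde b^\top J\omega|/M\to1$ uniformly on $\mathcal I$. By continuity, $\tilde b^\top J\omega$ eventually has constant sign on $\mathcal I$. Finally, (1) and (11) give
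$$\tfrac d{dt}\,x^\top J\omega=(-\tilde b-x+g_1)^\top J\omega+x^\top(\tau+d).$$
Integrate over $\mathcal I$ and divide by $M$. The left-hand side tends to zero, because $x\to0$ and $\|J\omega\|/M\to1$. The absolute value of the right-hand side tends to $\frac13$, a contradiction. ∎
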